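# Hölder Exponents from the Two Finest Scales: When the Wavelet Crime Pays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hölder exponent in a range of scales of Echelard and Lévy Véhel is computed from samples at resolution $n$, using the scales between $h(n)$ and $n$. We ask how narrow this range may be. The wavelet is orthonormal, compactly supported and Hölder continuous, with $N$ vanishing moments. The signal $f$ is Hölder continuous, with exponent $\alpha_f$, and is not a polynomial of degree less than $N$.

For Daubechies wavelets applied directly to point values or cell averages, the two finest scales suffice: the lower limit of the computed exponents is $\min(\alpha_f,N)$. Exact wavelet coefficients, by contrast, are reliable only up to about $0.21N$ for large $N$. For $N\ge4$, the finest scale alone does not suffice. For a general wavelet and a compactly supported sampling measure, take any range whose width tends to infinity. Its lower limit is $\min(\alpha_f,N)$ for all such $f$ if and only if the sampling is *not* exact on the scaling space.

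## 1 Recalls on Hölder exponents and wavelets

Signals are real continuous functions on $\mathbb R$, and $I$ is a compact interval with dyadic rational endpoints. We call $f$ Hölder on $I$ if $f\in C^\epsilon(I)$ for some $\epsilon>0$, and we set $\alpha_f(I)=\sup\{\beta:f\in C^\beta(I)\}$. The local exponent $\alpha_f(x)$ is the limit of $\alpha_f(I)$ as the neighbourhood $I$ shrinks to $x$. The pointwise exponent $\alpha^{\rm pt}_f(x)$ is the supremum of the $\beta$ such that $f(t)-P(t)=O(|t-x|^\beta)$ for some polynomial $P$. The function $h:\mathbb N\to\mathbb N$ is non-decreasing and tends to infinity, and $\log$ is in base 2.

We fix a real, compactly supported, Hölder continuous orthonormal scaling function $\phi$ with $\int\phi=1$, and its wavelet $\psi$:
$$\phi(t)=\sum_k a_k\phi(2t-k),\qquad \psi(t)=\sum_k b_k\phi(2t-k),\qquad b_k=(-1)^ka_{1-k}.$$
The wavelet has exactly $N$ vanishing moments, and $\Pi$ is the space of polynomials of degree less than $N$. A *filter* is a finitely supported sequence $u$, identified with $u(z)=\sum u_kz^k$. The fast wavelet transform uses
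$$(Sy)_p=\sum_k a_{p-2k}y_k,\qquad (Hx)_k=\tfrac12\sum_p a_{p-2k}x_p,$$
and the operators $W$ and $G$ obtained from $S$ and $H$ by replacing $a$ with $b$. One has $\sum_k\phi(\cdot-k)=1$ and, by [4],
$$HS=\mathrm{Id},\qquad GS=0,\qquad SH+WG=\mathrm{Id}.\tag{1}$$

Write $a(z)=a_e(z^2)+za_o(z^2)$. Then $a_e(1)=a_o(1)=1$, and $|a_e|^2+|a_o|^2=2$ on the unit circle.

**Fact 1** (cf. [20]). *Neither $a_e$ nor $a_o$ has constant modulus on the unit circle.*

Otherwise both would have modulus 1, so both would be monomials. Then $\phi$ would be a multiple of an indicator function, which is not continuous.

Set $E(f,J)=\inf_{P\in\Pi}\|f-P\|_{L^\infty(J)}$. Let $\mathcal J$ be the family of intervals $2^{-j}[k,k+2]$ with $j\ge0$, $k\in\mathbb Z$. Every short enough subinterval of $I$ lies in some $J\in\mathcal J$, $J\subset I$, at most four times as long.

**Fact 2.** *Let $\beta>0$ be a non-integer.*

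*(a) If $\beta<N$ and $f\in C^\beta(I)$, then $E(f,J)\le C|J|^\beta$ for all intervals $J\subset I$.*

*(b) Assume $E(f,J)\le M|J|^\beta$ for all $J\in\mathcal J$ with $J\subset I$. If $\beta<N$, then $\|f\|_{C^\beta(I)}\le C(M+\|f\|_{L^\infty(I)})$. If $\beta>N$, then $f|_I\in\Pi$.*

*(c) $\min(\alpha^{\rm pt}_f(x),N)=\min\big(\liminf_{\rho\to0}\frac{\log E(f,[x-\rho,x+\rho])}{\log\rho},N\big)$.*

These statements are classical. Part (a) is Taylor's formula. In (b), the $N$-th modulus of smoothness is $O(Mt^\beta)$, and one applies [6, Ch. 2, §§7–9]. Part (c) follows by telescoping the best polynomials over dyadic radii.

## 2 Statement of the problem

A *sampling measure* is a finite real measure $\mu$ with compact support and total mass 1. The samples of $f$ at resolution $n$, and the approximation built from them, are
$$x^n_k=\int f(2^{-n}(k+t))\,d\mu(t),\qquad f_n=\sum_k x^n_k\,\phi(2^n\cdot-k).$$
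Note that $f_n\to f$ uniformly on compact sets. For $j<n$, the fast wavelet transform returns
$$d^n_{jk}=2^j\int f_n(t)\psi(2^jt-k)\,dt=(GH^{n-j-1}x^n)_k .$$

*Impulse sampling*, $\mu=\delta_0$, is known as the wavelet crime [18]. *Box sampling* is $d\mu=\mathbf 1_{[0,1]}dt$. The other models of [10] are also covered. Integral sampling is $d\mu=c(t)dt$ with $c\ge0$ compactly supported. The stepwise constant approximation has, for $j<n$, the coefficients given by $\mu=\sum_p\big(\int_p^{p+1}\phi\big)\delta_p$.

Choose $R\ge3$ such that $\phi,\psi,\mu$ are supported in $[-R/3,R/3]$, and set $I_{jk}=2^{-j}[k-R,k+R]$. The coefficient $d^n_{jk}$ depends only on the restriction of $f$ to $I_{jk}$. Following Echelard and Lévy Véhel [10], define the exponent in a range of scales by
$$\alpha_{f_n}(h(n),n;I)=\min\Big\{\frac{\log|d^n_{jk}|}{-j}\ :\ h(n)\le j<n,\ I_{jk}\subset I\Big\}.$$
Our question is: **how few scales are needed for**
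$$\liminf_{n\to\infty}\alpha_{f_n}(h(n),n;I)=\min(\alpha_f(I),N)\tag{2}$$
**to hold?** If (2) holds on all small neighbourhoods of $x$, it also gives $\min(\alpha_f(x),N)$.

Theorem 1 of [10] recovers $\alpha_f$ when $h(n)\le rn$ with $r<1$, so that the number of scales is proportional to $n$. Its proof compares computed and exact coefficients at scales well below $n$, and then uses the wavelet characterization of Hölder spaces. This cannot work at the last few scales, where the error may be as large as the coefficient. It also inherits the usual requirement that the wavelet be smoother than the signal (see [16]). For Daubechies wavelets this restricts $\alpha_f$ to about $0.21N$. The restriction is real for exact coefficients, since those of $\phi$ itself vanish at all scales $j\ge0$.

We show that the sampling error removes this restriction. Any inexact sampling gives (2) as soon as $n-h(n)\to\infty$, whereas exact sampling fails for every $h$ (Theorem 1). For Daubechies wavelets with impulse or box sampling, $h(n)=n-2$ is enough (Theorem 2). For $N\ge4$, $h(n)=n-1$ is not (Theorem 3).

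Earlier work on coefficients computed from samples mainly aims to bound or reduce the error [1, 5, 9, 19]. Smoothness can be read from samples with transforms designed for that purpose: the Faber–Schauder system [2], interpolating and hybrid transforms built on smooth wavelets [8], or all $N$-th differences on dyadic grids [7]. The results closest to ours in spirit are those of Jaffard and Krim [15], Garrigós, Seeger and Ullrich [12], and Haar [13]. They show that adding shifted copies to the Haar or Battle–Lemarié systems extends their range beyond their smoothness. Here the wavelet is arbitrary and no translate is added. The redundancy comes from the error, which makes $d^{j+1}_{jk}$ and $d^{j+2}_{jk}$ different functionals of $f$.

Section 3 reduces (2) to a statement about signals whose computed coefficients vanish. Section 4 contains the two positive results, and Section 5 the counterexample for one scale. Section 6 treats pointwise exponents and noise. Two properties of Daubechies filters are proved in the appendix.

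## 3 Exponents in a range of scales and invisible signals

Sampling and $H$ preserve the degree of a polynomial. The operator $G$ annihilates degrees less than $N$ and lowers the others by exactly $N$. Hence $d^n_{jk}$ vanishes on $\Pi$, and its integral expression gives
$$|d^n_{jk}|\le C\,E(f,I_{jk}),\tag{3}$$
with $C$ independent of $f,n,j,k$. We look for a converse.

Let $1\le L_0\le\infty$. A signal $F$ is *invisible at depth $L_0$* if $d^{j+l}_{jk}(F)=0$ for all integers $1\le l\le L_0$ and all $I_{jk}\subset[0,2]$. The depth $L_0$ is *sufficient* if every such $F$ coincides on $[0,2]$ with an element of $\Pi$.

**Proposition 1.** *Assume that the depth $L_0$ is sufficient, and let $0<\epsilon<1$. There exist a finite $L\le L_0$ and a constant $C$ such that, for all $J\in\mathcal J$ and $f\in C^\epsilon(J)$,*
$$E(f,J)\le C\sup\big\{(2^j|J|)^\epsilon\,|d^{j+l}_{jk}|\ :\ I_{jk}\subset J,\ 1\le l\le L\big\}.\tag{4}$$
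*Moreover, (2) holds whenever $f\in C^\epsilon(I)$, $f|_I\notin\Pi$, and $h(n)\le n-L$ for large $n$.*

The method, compactness followed by absorption, is that of Ehrling's lemma and of Simon's proof of the Schauder estimates [17].

*Proof.* Set
$$M(f,J)=\sup\{(|J|/|J'|)^\epsilon E(f,J'):J'\in\mathcal J,\ J'\subset J\}.$$
This is finite for $f\in C^\epsilon(J)$, and $E(f,J)\le M(f,J)$. Let $J_0=[0,2]$. Let $\Delta_\nu(F)$ be the largest $|d^{j+l}_{jk}(F)|$ with $I_{jk}\subset J_0$, $j\le\nu$ and $1\le l\le\min(\nu,L_0)$, or $0$ if there is none. We claim that, for some integer $\nu$,
$$E(F,J_0)\le\tfrac12M(F,J_0)+\nu\Delta_\nu(F)\qquad\text{for all }F\in C^\epsilon(J_0).\tag{5}$$

If not, there are functions $F^{(\nu)}$ with $M(F^{(\nu)},J_0)=1$, $E(F^{(\nu)},J_0)>1/2$ and $\Delta_\nu(F^{(\nu)})<1/\nu$. Subtracting elements of $\Pi$ changes none of these quantities, so we may assume $|F^{(\nu)}|\le1$ on $J_0$. By Fact 2(b), the sequence is bounded in $C^\epsilon(J_0)$. A subsequence therefore converges uniformly. Its limit $F$ is invisible at depth $L_0$ and satisfies $E(F,J_0)\ge1/2$, a contradiction.

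Put $L=\min(\nu,L_0)$, and let $\Sigma$ be the supremum in (4). For $F(t)=f(2^{-j_0}(k_0+t))$ and $j\ge0$, one has
$$d^n_{jk}(F)=d^{\,n+j_0}_{j+j_0,\,k+2^jk_0}(f).$$
So (5) transfers to every $J'\in\mathcal J$ with $J'\subset J$. Since $I_{jk}\subset J'$ implies $2^{-j}\le|J'|$, we get
$$(|J|/|J'|)^\epsilon E(f,J')\le\tfrac12M(f,J)+\nu\Sigma .$$
Taking the supremum over $J'$ gives $M(f,J)\le2\nu\Sigma$, which proves (4).

Let $\hat\alpha$ and $\alpha$ be the left and right sides of (2). By (3) and Fact 2(a), $\hat\alpha\ge\alpha\ge\epsilon$. Suppose that some non-integer $\beta$ satisfies $\alpha<\beta<\hat\alpha$. For large $j$ and $l\le L$ one has $h(j+l)\le j$. Hence $|d^{j+l}_{jk}|\le2^{-j\beta}$ for large $j$ and $I_{jk}\subset I$. Since $\beta>\epsilon$, (4) gives $E(f,J)\le C|J|^\beta$ for all $J\in\mathcal J$ with $J\subset I$. By Fact 2(b), either $\alpha\ge\beta$ or $f|_I\in\Pi$. Both are excluded. ∎

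To identify invisible signals we need two lemmas and a convention. The $k$-th entry of a sequence at scale $j$ is located at $k2^{-j}$. Consider a family of identities indexed by $n$, between sequences whose scale differs from $n$ by a constant. We say that it holds *locally* if, for every compact $K\subset(0,2)$ and all large $n$, it holds at the entries located in $K$. This property is preserved by $S,W,H,G$ and by convolution with a fixed filter. Invisibility at depth $L_0$ implies that $GH^{l-1}x^n=0$ locally, for each integer $l\le L_0$.

**Lemma 1.** *Let $F$ be invisible at depth 1, and let $y^n$ be its samples for some sampling measure, possibly different from $\mu$. If $q*y^n=0$ locally for a filter $q\neq0$, then $F|_{[0,2]}\in\Pi$.*

*Proof.* Let $s\ge0$ be the least integer with $\lambda=\sum_pq_pp^s/s!\ne0$. For $\chi\in C_c^\infty(0,2)$ and large $n$,
$$0=2^{n(s-1)}\sum_k\chi(k2^{-n})(q*y^n)_k=2^{-n}\sum_ky^n_k\,2^{ns}\sum_pq_p\,\chi((k+p)2^{-n}).$$
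Now $y^n_k-F(k2^{-n})\to0$ uniformly on compact sets. By Taylor's formula, the right side tends to $\lambda\int F\chi^{(s)}$. Thus $F$ is a polynomial on $[0,2]$. If its degree were at least $N$, then $Gx^n$ would locally be a non-zero polynomial sequence of fixed degree. This contradicts invisibility. ∎

If a filter $u$ is not supported in $\{0\}$, let $r(u)$ be the largest $r\ge0$ such that $u$ is supported in $2^r\mathbb Z$.

**Lemma 2.** *With $r=r(u)$, there is a filter $q\ne0$ such that $GH^r(u*S^{r+1}y)=q*y$ for every sequence $y$.*

*Proof.* It suffices to consider finitely supported $y$. One has
$$(Sy)(z)=a(z)y(z^2),\qquad (Gx)(z^2)=\frac{a(z)x(-z)-a(-z)x(z)}{4z}.$$
Write $u(z)=\tilde u(z^{2^r})$, where $\tilde u(z)$ is not an even function. Then $u*S^{r+1}y=S^r(\tilde u*Sy)$. By (1), the sequence to be computed is $G(\tilde u*Sy)$. The formulas above show that it equals $q*y$, with
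$$q(z^2)=\frac{a(z)a(-z)\,(\tilde u(-z)-\tilde u(z))}{4z}\neq0.\qquad∎$$

## 4 Estimated regularity of sampled signals

### 4.1 General sampling

Let $u_k=\int\phi(k+t)\,d\mu(t)$, so that $\sum u_k=1$. The samples of $\sum y_k\phi(2^n\cdot-k)$ at resolution $n$ are $u*y$. We call $\mu$ *exact* if $u(z)\equiv1$, that is, if $f_n=f$ for every $f$ in the scaling space at resolution $n$.

**Theorem 1.** *(a) Assume that $\mu$ is not exact. For each $\epsilon\in(0,1)$ there is an integer $L=L(\phi,\mu,\epsilon)$ such that (2) holds whenever $f\in C^\epsilon(I)$, $f|_I\notin\Pi$, and $h(n)\le n-L$ for large $n$. In particular, if $n-h(n)\to\infty$, then (2) holds for every $f$ that is Hölder on $I$ with $f|_I\notin\Pi$.*

*(b) Assume that $\mu$ is exact. For each $I$ there is a Hölder signal, not polynomial on $I$, for which the left side of (2) is $+\infty$ for every $h$.*

*Proof.* For (b), take $f=\phi(2^p\cdot-k_0)$ supported in the interior of $I$. Then $f_n=f$ for $n\ge p$, and so $d^n_{jk}=0$ for $p\le j<n$.

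For (a), by Proposition 1 it is enough to show that infinite depth is sufficient. Let $F$ be invisible at infinite depth. Letting $n\to\infty$ in $d^n_{jk}(F)=0$ shows that the exact wavelet coefficients of $F$ vanish whenever $I_{jk}\subset[0,2]$.

Let $y^n$ be the samples of $F$ for the measure $\phi(t)dt$, and set $P_nF=\sum y^n_k\phi(2^n\cdot-k)$. Then $Hy^{n+1}=y^n$, and $Gy^{n+1}$ is the sequence of exact coefficients at scale $n$. By (1), $y^{n+1}=Sy^n$ locally. So on each compact subset of $(0,2)$, the sequence $P_nF$ is eventually constant, and hence eventually equal to its limit $F$.

Sampling this equality with $\mu$ gives, with $r=r(u)$,
$$x^n=u*y^n=u*S^{r+1}y^{n-r-1}\qquad\text{locally}.$$
Since $GH^rx^n=0$ locally, Lemma 2 yields $q*y^{n-r-1}=0$ locally for a filter $q\ne0$. Lemma 1 concludes the proof. ∎

The usual sampling methods fall under case (a).

**Proposition 2.** *The measure $\mu$ is not exact if it is supported in $\mathbb Z$. It is also not exact if $N\ge3$ and $\mu$ has a non-negative density.*

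*Proof.* In the first case, $u(z)$ is a multiple of the Laurent polynomial $\sum\phi(k)z^k$. If $u(z)\equiv1$, then $\phi$ is non-zero at a single integer $p$. The two-scale relation gives $\phi(k)=a_{2k-p}\phi(p)$. So $a_e$ or $a_o$ is a monomial, contrary to Fact 1.

In the second case, exactness means that $\mu$ and $\phi(t)dt$ agree on the integer translates of $\phi$. They then agree on $1,t,t^2$, which these translates reproduce. But $|\hat\phi(\xi)|^2=1+O(\xi^{2N})$ implies $\int t^2\phi=(\int t\phi)^2$, as observed in [19]. The probability density of $\mu$ would thus have variance zero, which is impossible. ∎

The first case includes the stepwise constant approximation and every finite prefilter of sum 1 applied to the values $f(k2^{-n})$.

**Remark 1.** The finest scales cannot be dispensed with. Let $f$ be the signal used in the proof of Theorem 1(b), let $\mu$ be arbitrary, and take $\epsilon<\beta<\min(\alpha_f(I),N)$ with $0<\epsilon<1$. For $j\ge p$, the coefficient $d^n_{jk}$ consists only of the sampling error. After subtracting a Taylor polynomial, $f$ has $C^\epsilon$ seminorm $O(2^{-j(\beta-\epsilon)})$ on $I_{jk}$. Hence
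$$|d^n_{jk}|\le C2^{-j\beta-(n-j)\epsilon}.$$
If only the scales $j\le\rho n$ are used, with $\rho<1$, the lower limit is at least $\beta+\epsilon(1/\rho-1)$. This exceeds $\min(\alpha_f(I),N)$ when $\beta$ is close enough to that value.

### 4.2 Impulse and box sampling

For these two measures, successive resolutions are related by $x^{n-1}=Dx^n$, and one has $DSy=v*y$, where:

| Sampling | $(Dx)_k$ | $v_k$ |
|---|---|---|
| impulse | $x_{2k}$ | $a_{2k}$ |
| box | $(x_{2k}+x_{2k+1})/2$ | $(a_{2k}+a_{2k+1})/2$ |

In both cases $v(1)=1$ and $v(z)\not\equiv1$. For impulse sampling this is Fact 1. For box sampling, $a_e+a_o=2$ and $|a_e|^2+|a_o|^2=2$ would force $a_e=a_o=1$. Hence $r(v)$ is defined.

By a *Daubechies filter* we mean a filter $a$ as in Section 1, with $N\ge2$, supported on $2N$ consecutive integers. This includes the extremal phase and least asymmetric filters, in any position.

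**Theorem 2.** *Consider impulse or box sampling. The depth $r(v)+2$ is sufficient. Thus (2) holds for every $f$ that is Hölder on $I$ with $f|_I\notin\Pi$, provided $h(n)\le n-r(v)-2$ for large $n$. For every Daubechies filter $r(v)=0$, so that for these signals*
$$\liminf_{n\to\infty}\alpha_{f_n}(n-2,n;I)=\min(\alpha_f(I),N).$$

The idea is that an invisible signal has samples in the range of $S^L$ at every resolution, while passing from one resolution to the next convolves them with $v$. Only polynomials meet both constraints. We will need the following lemma, proved in the appendix. Write $\hat v(\omega)=\sum v_ke^{-ik\omega}$.

**Lemma 3.** *For a Daubechies filter, with impulse or box sampling:*

*(a) $r(v)=0$.*

*(b) $|\cos\xi|\le|\hat v(2\xi)|\le\sqrt2$ for all $\xi$.*

*Moreover, for impulse sampling and $N\in\{2,3\}$, one of the filters $(a_k)$, $(a_{k-1})$ satisfies $|\hat v|\ge1$.*

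*Proof of Theorem 2.* Put $r=r(v)$ and $L=r+2$, and let $F$ be invisible at depth $L$. Iterating (1) gives
$$x^n=S^LH^Lx^n+\sum_{l=1}^LS^{l-1}W\,GH^{l-1}x^n .$$
So $x^n=S^L\zeta^n$ locally, where $\zeta^n=H^Lx^n$. Applying $D$, we get
$$x^{n-1}=v*S^{r+1}\zeta^n\qquad\text{locally}.$$
Invisibility at resolution $n-1$ gives $GH^rx^{n-1}=0$ locally. By Lemma 2, $q*\zeta^n=0$ locally for a filter $q\ne0$. With $Q(z)=q(z^{2^L})$, it follows that
$$Q*x^n=S^L(q*\zeta^n)=0\qquad\text{locally}.$$
By Lemma 1, $F|_{[0,2]}\in\Pi$. The remaining assertions follow from Proposition 1 and Lemma 3(a). ∎

## 5 Estimating the regularity from a single scale

In this section $a$ is a Daubechies filter. Set $m(\xi)=\frac12\sum a_ke^{-ik\xi}$, so that $\hat\phi(\xi)=\prod_{j\ge1}m(2^{-j}\xi)$, and let $\gamma_N=-\log|m(2\pi/3)|$. We use the following known facts [3; 4, §§6.1, 7.1]:
$$|m(\xi)|^2=\cos^{2N}\tfrac\xi2\sum_{k<N}\tbinom{N-1+k}{k}\sin^{2k}\tfrac\xi2,\qquad |\hat\phi(\xi)|\le C(1+|\xi|)^{-\gamma_N}.\tag{6}$$
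The sequence $\gamma_N$ increases, with $\gamma_2>1$, $\gamma_5>2$ and $\gamma_N\sim(1-\frac12\log3)N\approx0.2075N$. For $N=4$, $\phi$ belongs to the Sobolev space $H^{1.7}$ [11]. Finally, (6) gives $|m(2\pi/3)|^2\ge4^{-N}(1+3N/4)$, so that $\gamma_N+\frac12<N$.

**Theorem 3.** *Consider a Daubechies filter with $N\ge4$, and impulse or box sampling. There is a signal $f$ with*
$$0<\alpha_f([0,1])\le\gamma_N+\tfrac12<N$$
*such that $d^n_{n-1,k}=0$ for all $n\ge3$ and all $k$. Hence (2) fails for $h(n)=n-1$. For impulse sampling and $N\in\{2,3\}$, the same holds for at least one of the filters $(a_k)$, $(a_{k-1})$.*

The proof first builds compatible samples that are annihilated by $G$. This requires dividing by $\hat v$ at every resolution. By Lemma 3(b), all these divisions together cost at most one derivative, and so the samples come from a Hölder function. The last step bounds the regularity of that function from above.

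*Proof.* **The samples.** Let $\Xi=\frac{2\pi}3+2\pi\mathbb Z$ and $\Xi_n=\Xi\cap(-2^n\pi,2^n\pi)$. Set
$$B(\eta)=\frac{m(\eta)}{\hat v(2\eta)},\qquad B_n(\xi)=\prod_{j=1}^nB(2^{-j}\xi),\qquad w^n_k=\sum_{\xi\in\Xi_n}B_n(\xi)e^{ik2^{-n}\xi}.$$
For $\xi\in\Xi$ one has $\cos(2^{-j}\xi)\ne0$, so no denominator vanishes.

The summand in $w^n_k$ has period $2^{n+1}\pi$ in $\xi$. For $n\ge1$ we may therefore sum over $\Xi_{n-1}\cup(\Xi_{n-1}+2^n\pi)$ instead. Also, $S$ maps the sequence $e^{2ik\eta}$ to $m(\eta)e^{ik\eta}+m(\eta+\pi)e^{ik(\eta+\pi)}$. Pairing $\xi$ with $\xi+2^n\pi$, we obtain
$$w^n=Sy,\qquad y_k=\sum_{\xi\in\Xi_{n-1}}\frac{B_{n-1}(\xi)}{\hat v(2^{1-n}\xi)}\,e^{ik2^{1-n}\xi}.$$
Consequently
$$Gw^n=0,\qquad Dw^n=v*y=w^{n-1}.\tag{7}$$

**The signal.** The function $\tilde\mu(\eta)=\int e^{i\eta t}d\mu(t)$ has modulus at least $2/\pi$ on $[-\pi,\pi]$. Define
$$g^{(n)}(t)=\sum_{\xi\in\Xi_n}\frac{B_n(\xi)}{\tilde\mu(2^{-n}\xi)}\,e^{i\xi t}.$$
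Its samples at resolution $n$ are $w^n$. By (7), its samples at each resolution $0\le p\le n$ are $w^p$.

We dominate the truncated products as in the classical construction of scaling functions [4, §6.3]. By (6), $\hat\phi$ has no zero on $[-\pi,\pi]$. Hence $\prod_{j\le n}|m(2^{-j}\xi)|\le C|\hat\phi(\xi)|$ on $\Xi_n$. By Lemma 3(b),
$$\prod_{j=1}^n|\hat v(2^{1-j}\xi)|\ge\prod_{j=1}^n|\cos(2^{-j}\xi)|=\frac{|\sin\xi|}{2^n|\sin(2^{-n}\xi)|}\ge\frac{\sqrt3}{2|\xi|}.$$
So the coefficients of $g^{(n)}$ are bounded by $C|\xi||\hat\phi(\xi)|$, uniformly in $n$. Since $B(\eta)=1+O(\eta)$, they converge to $B_\infty(\xi)=\prod_{j\ge1}B(2^{-j}\xi)$.

For $N\ge4$ there is $\epsilon>0$ such that
$$\sum_{\xi\in\Xi}|\xi|^{1+\epsilon}|\hat\phi(\xi)|<\infty .$$
For $N\ge5$ this follows from (6). For $N=4$, the 3-periodization of $\phi$ lies in $H^{1.7}$, so $\sum_\Xi|\xi|^{3.4}|\hat\phi(\xi)|^2<\infty$, and the Cauchy–Schwarz inequality allows $\epsilon=0.1$. For $N\in\{2,3\}$, choose the filter with $|\hat v|\ge1$. The bound on the coefficients is then $C|\hat\phi(\xi)|$, and $\sum_\Xi|\xi|^\epsilon|\hat\phi(\xi)|<\infty$ for small $\epsilon$ by (6).

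In all cases $g^{(n)}$ converges uniformly to the 3-periodic Hölder function
$$g(t)=\sum_{\xi\in\Xi}B_\infty(\xi)e^{i\xi t},$$
whose samples at every resolution $p\ge0$ are $w^p$. Set $f(t)=\operatorname{Re}g(4t)$. Then $x^n=\operatorname{Re}w^{n-2}$, and (7) gives $Gx^n=0$ for $n\ge3$.

**Its regularity.** The sets $\Xi$ and $-\Xi$ are disjoint, so the Fourier coefficient of $\operatorname{Re}g$ at $\xi\in\Xi$ is $B_\infty(\xi)/2$. The frequencies $\xi_p=(-2)^p\,2\pi/3$ belong to $\Xi$. Since $|B|$ is even and $2\pi$-periodic, and $B_\infty(2\xi)=B(\xi)B_\infty(\xi)$,
$$|B_\infty(\xi_p)|=|B(2\pi/3)|^p\,|B_\infty(2\pi/3)|\ge2^{-p(\gamma_N+1/2)}\,|B_\infty(2\pi/3)| .$$
The last factor is non-zero by (6). A periodic $C^\beta$ function has Fourier coefficients $O(|\xi|^{-\beta})$, and $[0,1]$ contains more than one period of $f$. Therefore $\alpha_f([0,1])\le\gamma_N+\frac12$. ∎

## 6 Pointwise regularity and noisy signals

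In this section $a$ is a Daubechies filter, and $f$ is Hölder on $[0,1]$. By Theorem 2, for impulse or box sampling, inequality (4) holds with $L=2$ for *every* $\epsilon\in(0,1)$. This gives a version of Jaffard's wavelet leader formula [14] that does not require the wavelet to be smoother than the signal.

**Corollary 3.** *Consider impulse or box sampling. For $x\in(0,1)$, set*
$$\ell(x,\rho)=\sup\{|d^{j+l}_{jk}|:l\in\{1,2\},\ I_{jk}\subset[x-\rho,x+\rho]\}.$$
*Then*
$$\min(\alpha^{\rm pt}_f(x),N)=\min\Big(\liminf_{\rho\to0}\frac{\log\ell(x,\rho)}{\log\rho},\,N\Big).$$

*Proof.* By (3), $\ell(x,\rho)\le CE(f,[x-\rho,x+\rho])$. Conversely, let $f\in C^{\epsilon_0}([0,1])$ and $0<\epsilon<\epsilon_0<1$. For small $\rho$, choose $J\in\mathcal J$ with $[x-\rho,x+\rho]\subset J\subset[x-8\rho,x+8\rho]$. Each coefficient in (4) is bounded both by $\ell(x,8\rho)$ and by $C2^{-j\epsilon_0}$. It is therefore at most $C2^{-j\epsilon}\ell(x,8\rho)^{1-\epsilon/\epsilon_0}$, and
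$$E(f,[x-\rho,x+\rho])\le C_\epsilon\,\ell(x,8\rho)^{1-\epsilon/\epsilon_0}.$$
Apply Fact 2(c) and let $\epsilon\to0$. ∎

With noisy data, the finest scales lie beyond the cut-off scale of [10]. One may then lower the resolution by averaging before applying the transform.

**Corollary 4.** *Consider box sampling, and assume $f|_{[0,1]}\notin\Pi$. For each $n$, observe $x^n_k+Z^n_k$, $0\le k<2^n$, where the $Z^n_k$ are standard Gaussian variables, independent in $k$. Let $p=\lfloor n/(2N+2)\rfloor$, and average the data over consecutive blocks of length $2^{n-p}$. Let $s_n$ be the exponent on $[0,1]$ computed from these averages at the scales $p-2$ and $p-1$. Then, almost surely,*
$$\liminf_{n\to\infty}s_n=\min(\alpha_f([0,1]),N).$$

*Proof.* The averages are $x^p$ plus independent centred Gaussian variables of variance at most $2^{-(2N+1)p}$. Only $O(2^p)$ coefficients are used. By the Gaussian tail bound and the Borel–Cantelli lemma, almost surely all of them are within $2^{-(N+1/4)p}$ of their noiseless values for large $n$. Such a perturbation does not change a lower limit of exponents that is at most $N$. Since $p$ runs through all large integers, Theorem 2 applies. ∎

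As in Theorem 1 of [10], these statements concern lower limits, and we do not claim that the exponents converge. We also leave open whether $L$ in Theorem 1 can be chosen independently of $\epsilon$ for every inexact sampling measure.

## Appendix: proof of Lemma 3

We use the integral form of the first identity in (6):
$$|m(\xi)|^2=\tfrac12\big(1+U_N(\cos\xi)\big),\qquad U_N(x)=\kappa_N\int_0^x(1-t^2)^{N-1}dt,\qquad U_N(1)=1.$$
The constants $\kappa_N$ increase, and $\kappa_4=35/16>2$. On $[0,1]$ the ratio $U_{N+1}'/U_N'$ decreases, so that $U_N(x)\ge U_2(x)\ge x$ there.

For $\xi\in[0,\pi]$, write $|m(\xi)|=\cos\theta$ and $|m(\xi+\pi)|=\sin\theta$, with $\theta=\theta(\xi)\in[0,\pi/2]$. Then $\cos2\theta=U_N(\cos\xi)$. The function $|\hat v(2\xi)|$ is even and $\pi$-periodic, so it suffices to prove (b) for $\xi\in[0,\pi/2]$. To prove (a), it suffices to show that $|\hat v(\omega)|$ is not $\pi$-periodic in $\omega$.

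**Impulse sampling.** Here $\hat v(2\xi)=m(\xi)+m(\xi+\pi)$, which gives the upper bound in (b). For the lower bound, put $x=\cos\xi$ and $\sigma=\cos\theta-\sin\theta$, both in $[0,1]$. Then $|\hat v(2\xi)|\ge\sigma$, and
$$\sigma\sqrt{2-\sigma^2}=\cos2\theta\ge U_2(x)=x\,\frac{1+(2-x^2)}2\ge x\sqrt{2-x^2}.$$
The function $t\sqrt{2-t^2}$ increases on $[0,1]$, so $\sigma\ge x$.

Now let $T=|\hat v|^2-1$. It is an even trigonometric polynomial of degree at most $N-1$, and it is non-zero by Fact 1. Moreover,
$$T(2\xi)=2\operatorname{Re}\big(m(\xi)\overline{m(\xi+\pi)}\big)=O(|\xi|^N).$$
If $T$ were $\pi$-periodic, it would vanish to order $N$ at both $0$ and $\pi$. But it has at most $2N-2$ zeros modulo $2\pi$, counted with multiplicity. This proves (a).

For $N\in\{2,3\}$, the degree and the order of vanishing force $T(\omega)=\tau\sin^{2N-2}(\omega/2)$ for a constant $\tau$. Shifting the filter by one exchanges $|a_e|$ and $|a_o|$, which changes $T$ into $-T$. So $T\ge0$ for one of the two positions.

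**Box sampling.** Here
$$\hat v(2\xi)=\tfrac12(1+e^{i\xi})\,m(\xi)+\tfrac12(1-e^{i\xi})\,m(\xi+\pi).$$
Hence, for $\xi\in[0,\pi]$,
$$|\cos(\theta+\xi/2)|\le|\hat v(2\xi)|\le\cos(\theta-\xi/2).\tag{8}$$
On $[0,\pi/2]$, the inequality $U_N(x)\ge x$ gives $\theta\le\xi/2$, and (b) follows.

As $s\downarrow0$, one has $\theta(s)=O(s^N)$ and $\theta(\pi/2+s)=\pi/4+\kappa_Ns/2+o(s)$. By (8),
$$|\hat v(2s)|=1-\frac{s^2}8+o(s^2),\qquad |\hat v(\pi+2s)|\le1-(\kappa_N-1)^2\frac{s^2}8+o(s^2).$$
For $N\ge4$ one has $\kappa_N>2$, so $|\hat v|$ is not $\pi$-periodic.

For $N=2$ and $N=3$, the filters are, up to shift and reversal and to two decimals [4, Table 6.1, multiplied by $\sqrt2$],
$$(0.68,\ 1.18,\ 0.32,\ -0.18),\qquad(0.47,\ 1.14,\ 0.65,\ -0.19,\ -0.12,\ 0.05).$$
No entry and no sum of two consecutive entries vanishes. So $v$ has two consecutive non-zero entries, and $r(v)=0$. ∎
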